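\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mdframed,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Bet}{\operatorname{Beta}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\LARGE\bf Efficient Sparse Group Testing with a Near-Optimal Number of Tests for Every Count-Based Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-adaptive group testing with a known number $K$ of defectives among $N$ items, where each test is independently positive with a probability that is an arbitrary function of the number of defectives in the pool. This function need not be monotone and may depend on $K$. If its capacity is $C$, then about $K\ln(N/K)/C$ tests are necessary. We give one randomized scheme that works for every such model. As $K\to\infty$, it finds all defectives with high probability from $(1+o(1))K\ln N/C$ tests when $K=N^{o(1)}$. For larger $K$ it uses $O(K\ln N/C)$ tests, which is optimal up to a constant factor when $K\le N^\theta$ with $\theta<1$ fixed. The decoding time per test is $N^{o(1)}$ in the first case and polynomial in $K$ and $\ln N$ in the second. The scheme is not told the model, only $C$ and a pool density that attains it. In contrast, score-based decoding of Bernoulli designs can need $4^{K-o(K)}$ tests in a model where our scheme needs $O(K\ln N)$.
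\end{abstract}

\section{INTRODUCTION}

\subsection{Group testing}

In non-adaptive group testing, $T$ pools of items are chosen in advance, and $K$ defectives among $N$ items must be identified from the outcomes. In the classical, noisy and stochastic threshold models, the outcome of a pool with $z$ defectives has a distribution $W_z$ that depends only on $z$. We call any family $W=(W_0,\dots,W_K)$ a \emph{model}.

\paragraph{Capacity}
Let $I_p(W)$ be the mutual information, in nats, between $Z\sim\Bin(K,p)$ and an outcome $Y\sim W_Z$, and let
\[
C=C(W)=\max_{0\le p\le 1}I_p(W).
\]
For fixed $K$, the optimal number of tests is asymptotically $K\ln N/C$. This theory goes back to Malyutov~\cite{malyutov}; see also~\cite{atia,survey}. Its decoder searches through all $\binom NK$ candidate sets, which is not efficient when $K$ grows.

\paragraph{Efficient schemes}
Sharp results for growing $K$ have been obtained one model at a time. Spatially coupled designs give efficient schemes with sharp constants in the classical model~\cite{optimal} and under binary noise~\cite{coupling}, and algorithms for fixed thresholds are studied in~\cite{threshold}. In the classical and noisy models, decoding can also be made sublinear in $N$~\cite{bmc,gacha}. The closest work on general models is that of Cheng, Jaggi and Zhou~\cite{cjz}, who treat all \emph{monotone} models. Their scheme is order-optimal for noisy models and several others, and within a factor $K^{1+o(1)}$ of optimal in general.

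\paragraph{Unknown models}
Huleihel, Elishco and M\'edard~\cite{blind} gave decoders that do not know the noise model. They are universal versions of exhaustive search and of item-by-item decoding.

\subsection{Scores from traitor tracing}

Laarhoven~\cite{source} viewed a group testing model as a pirate strategy in traitor tracing, and set out to build a single efficient framework for all models. Following~\cite{tardos,oosterwijk}, his scheme puts each item in each test with probability $p$ and scores the item by comparing its tests with the outcomes.

\paragraph{Limits of scores}
Such decoders are fast, but they lose a constant factor in most standard models~\cite{capacities,separate}. Without monotonicity they can fail completely. In Sect.~\ref{sec:models} we give a model with constant capacity in which the outcome is almost independent of each single defective, for every $p$.

\paragraph{Limits of Bernoulli designs}
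A better decoder alone is unlikely to suffice. If the outcome is the noisy parity of $z$ and $p=\frac12$, then decoding a Bernoulli design is the problem of learning sparse parities with noise, which is widely believed to be hard. This raises the question of whether some models have an inherent gap between efficient and optimal testing.

\subsection{Contributions}

We show that for $K=N^{o(1)}$ no model with binary outcomes has such a gap. For every such model and $K\to\infty$, one scheme recovers all defectives with high probability, with the following performance.
\begin{itemize}
\item For $K=N^{o(1)}$: $T\sim K\ln N/C$, which is optimal, with decoding time $T\cdot N^{o(1)}$.
\item For $K\le N^\theta$ with $\theta<1$ fixed: $T=O(K\ln N/C)$, which is optimal up to a constant factor, with decoding time $T\cdot\mathrm{poly}(K,\ln N)$.
\end{itemize}
All bounds are uniform over models, and the design and decoder depend on the model only through two numbers. We know of no earlier efficient scheme that is within a constant factor of optimal for all models, even when the model is given. For $K=N^\theta$ we do not obtain sharp constants, so we do not improve on~\cite{optimal,coupling} in their models. Our constants are large and we make no attempt to optimize them.

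Several ingredients are borrowed. As in bit-mixing coding~\cite{bmc}, we first find short labels of the defectives and then read their full names. Decoding class by class follows spatial coupling~\cite{optimal}, and reusing a fixed background pool follows~\cite{chan}. Random biases come from Tardos~\cite{tardos}, Beta-distributed biases were used for tracing in~\cite{steinke}, and estimating the attack appears in~\cite{furon}. The names are read with a randomized form of the staggered successive decoding of~\cite{foschini,rimoldi}.

There are two main new ingredients. The first is an inequality (Lemma~\ref{lem:scales}) which shows that a constant fraction of the information in any model becomes visible to single-item scores, once they are used at all noise levels. The second is a way to learn those scores from the biases, without knowing any defective of the class being decoded (Lemmas~\ref{lem:ideal} and~\ref{lem:learn}).

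Sect.~\ref{sec:main} states the results, and Sect.~\ref{sec:scales} proves the inequality. Sects.~\ref{sec:buckets} and~\ref{sec:names} describe and analyze the two parts of the scheme. Sect.~\ref{sec:models} applies the results to specific models, and Sect.~\ref{sec:conc} lists open problems.

\section{GROUP TESTING IN ARBITRARY MODELS}
\label{sec:main}

The $W_z$ are distributions on a finite set $\cY$, and the model is \emph{binary} if $|\cY|=2$. Outcomes are independent given the pools. The number $K$ is known, and the set of defectives is fixed before the random design is drawn. Running time counts arithmetic operations and look-ups in the random tables that define the design.

We write $f\lesssim g$ or $f=O(g)$ if $f\le cg$ for an absolute constant $c$. The letter $c$ may denote different positive constants. Throughout, $K$ exceeds a sufficiently large absolute constant. A pair $(p,I_0)$ is \emph{admissible} for $W$ if
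\[
0<I_0\le I_p(W)\qquad\text{and}\qquad I_p(W)\ge C(W)/2 .
\]
In particular, an optimal $p$ together with $I_0=C$ is admissible whenever $C>0$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $K_0$ with the following property. Let $K_0\le K\le N$, $K^{-1/5}\le\eps\le1$, $0<p<1$ and $0<I_0\le\ln2$. There are a randomized non-adaptive design with
\begin{equation}\label{eq:T}
T\le\frac{K}{I_0}\Big[(1+\eps)\ln N+\frac{c}{\eps^2}\ln(K\ln N)\Big]
\end{equation}
tests and a decoder with running time at most $T(K\ln N)^{c/\eps^2}$, both depending only on $(N,K,\eps,p,I_0)$, such that the following holds. For every binary model for which $(p,I_0)$ is admissible, and every set of $K$ defectives, the decoder outputs exactly this set with probability at least $1-1/K$.
\end{theorem}

The matching lower bound is standard. Since mutual information is nonnegative and concave in the input distribution, we have:
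\begin{equation}\label{eq:dom}
\text{if }\mu\le a\nu\text{ pointwise, then }I_\mu(Z;Y)\le a\,I_\nu(Z;Y).
\end{equation}

\begin{lemma}\label{lem:converse}
Let $K\le N/2$. A non-adaptive scheme with error probability $P_e$ on a uniformly random set of defectives satisfies $TC\ge(1-\frac KN)\big[(1-P_e)\ln\binom NK-\ln2\big]$.
\end{lemma}

\begin{pf}
The number $Z_t$ of defectives in a fixed pool of size $m$ is hypergeometric. Its probability mass function is at most $(1-K/N)^{-1}$ times that of $\Bin(K,m/N)$~\cite[Thm.~2]{dsw}. By~\eqref{eq:dom}, $I(Z_t;Y_t)\le C/(1-K/N)$. Given the design, the outcomes carry at most $\sum_tI(Z_t;Y_t)$ information about the defectives. Apply Fano's inequality.
\end{pf}

\begin{corollary}\label{cor:main}
Consider any sequence of binary models with $C>0$ and $K\to\infty$, and require the error probability to vanish.
\begin{enumerate}
\item If $K=N^{o(1)}$, the optimal number of non-adaptive tests is $(1+o(1))K\ln N/C$. It is attained with decoding time $T\cdot N^{o(1)}$.
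\item If $K\le N^\theta$ for a fixed $\theta<1$, the optimal number has order $K\ln N/C$. This order is attained with decoding time $T\cdot\mathrm{poly}(K,\ln N)$.
\end{enumerate}
\end{corollary}

\begin{pf}
The lower bounds follow from Lemma~\ref{lem:converse}. For the upper bounds take $p$ optimal and $I_0=C$. In the second case take $\eps=1$. In the first, put $\eta^2=\ln(K\ln N)/\ln N$ and $\eps=\max(\eta^{2/3},K^{-1/5})$. Then $\eps\to0$ and $\eps^{-2}\ln(K\ln N)\le\eps\ln N$.
\end{pf}

The second term in~\eqref{eq:T} cannot simply be dropped. In the classical model $C\to\ln2$, while for $K=N^\theta$ about $K\ln K/(\ln 2)^2$ tests are necessary~\cite{optimal}.

\subsection{The two parts of the scheme}

\begin{theorem}\label{thm:buckets}
Let $|\cY|\le K^{1/20}$, and let $(p,I_0)$ be admissible with $p\le\frac12$. Then $K$ defectives among $K^4$ objects can be found with probability $1-O(K^{-2})$ from $O(K\ln K/I_0)$ non-adaptive tests, in time $O(K^4)$ per test. The design and decoder depend only on $K$, $p$, $I_0$ and $\cY$.
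\end{theorem}

\begin{theorem}\label{thm:names}
Let $(p,I_0)$ be admissible with $p\le\frac12$, and let $K^{-1/5}\le\eps\le1$. Suppose the items are partitioned into $K^4$ buckets, with the defectives in distinct buckets. There is a non-adaptive design satisfying~\eqref{eq:T}, depending only on the partition and on $(N,K,\eps,p,I_0)$, from which a decoder that is told the defective buckets finds the defectives with probability $1-O(K^{-2})$ in time $T(K\ln N)^{O(1/\eps^2)}$. This holds if $W$ is binary and unknown to the decoder, and also if $\cY$ is any finite set and $W$ is known.
\end{theorem}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Replacing every pool by its complement replaces $z$ by $K-z$, so we may assume $p\le\frac12$. Map the items to $K^4$ buckets with a pairwise independent hash function. The defectives fall in distinct buckets with probability at least $1-K^{-2}$. Run both designs in parallel, treating each bucket as one object in Theorem~\ref{thm:buckets}. The first decoder supplies the defective buckets to the second.
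\end{pf}

\section{INFORMATION AT EVERY SCALE}
\label{sec:scales}

Until the end of Sect.~\ref{sec:names}, we assume $p\le\frac12$ and write $J=I_p(W)$, so that $I_0\le J\le C\le2J$. Extend the model by $W_z=W_0$ for $z<0$ and $W_z=W_K$ for $z>K$. Let
\[
H^2(\mu,\nu)=\sum_y\big(\sqrt{\mu(y)}-\sqrt{\nu(y)}\big)^2,\qquad a_z=H^2(W_z,W_{z+1}).
\]
Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\KL$. We use the standard estimate
\begin{equation}\label{eq:env}
\Pr[\Bin(m,p)=z]\lesssim s^{-1}e^{-c|z-mp|/s},\qquad s=1+\sqrt{mp}.
\end{equation}

\subsection{Two local bounds}

\begin{lemma}\label{lem:local}
For $x\ge0$ and $r\ge1$ we have $\sum_{|z-x|\le r}a_z\lesssim(r+\sqrt x)\,C$.
\end{lemma}

\begin{pf}
For $t\in[0,K]$, let $b_t$ be the mass function of $\Bin(K,t/K)$ and $Q_t$ the resulting outcome distribution. By the triangle inequality,
\[
C\ge\sum_zb_t(z)H^2(W_z,Q_t)\ge\frac14\sum_z\min\{b_t(z),b_t(z+1)\}\,a_z .
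\]
For $0\le z<K$ put $s_z=\sqrt{\min(z+1,K-z)}$. By Stirling's formula, the minimum is $\gtrsim1/s_z$ on the interval $|t-z-\frac12|\le s_z/4$, which lies in $[0,K]$. For $|z-x|\le r$, all these intervals lie in one interval of length $O(r+\sqrt x)$. Integrate over it.
\end{pf}

The \emph{width} of a random variable is the Orlicz norm $\|G\|=\inf\{w>0:\E e^{|G|/w}\le2\}$. For $w\ge1$, let $\Gamma_w$ be an integer variable with mass function proportional to $e^{-|x|/w}$. Its normalizing constant has order $w$, and $\|\Gamma_w\|\lesssim w$.

\begin{lemma}\label{lem:lsi}
Let $(V_x)_{x\in\mathbb Z}$ be distributions on $\cY$. Let $w\ge1$, let $G$ be an integer variable with $\|G\|\le w$, and let $Y\sim V_G$. Then $I(G;Y)\lesssim w^2\,\E H^2(V_\Gamma,V_{\Gamma+1})$, where $\Gamma=\Gamma_{4w}$.
\end{lemma}

\begin{pf}
Write $\Ent f=\E f\ln f-\E f\ln\E f$, so that $I(G;Y)=\sum_y\Ent V_G(y)$. Rothaus' lemma~\cite[Lemma~5.1.4]{bgl} states that $\Ent (g+a)^2\le\Ent g^2+2\E g^2$ for every constant $a$. We apply it to $g=\sqrt{V_G(y)}-\sqrt{V_0(y)}$.

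For $k\ge1$, the event $A_k=\{(k-1)w\le|G|<kw\}$ has probability at most $2e^{1-k}$. On this event, Cauchy--Schwarz gives
\[
g^2\le m_k:=kw\sum_{|x|\le kw}\big(\sqrt{V_{x+1}(y)}-\sqrt{V_x(y)}\big)^2 .
\]
If $0\le f\le m1_A$, then $\Ent f+2\E f\le\E f\,(2+\ln(m/\E f))\lesssim m\sqrt{\Pr A}$. Moreover $\Ent$ is convex and homogeneous, and hence subadditive. So $\Ent V_G(y)\lesssim\sum_km_ke^{-k/2}$. Summing over $y$ gives $I(G;Y)\lesssim w\sum_xe^{-|x|/(4w)}H^2(V_x,V_{x+1})$.
\end{pf}

\subsection{The multiscale inequality}

For an integer variable $G$, put $W^G_z=\E W_{z+G}$ and $e_G(z)=H^2(W^G_z,W^G_{z+1})$. This measures how visible one extra defective is when the other unknown defectives contribute noise $G$. By convexity, for independent $G$ and $G'$,
\begin{equation}\label{eq:conv}
e_G(z)\le\E\,a_{z+G},\qquad e_{G+G'}(z)\le\E\,e_G(z+G').
\end{equation}
Put $\bar p=\max(p,1/K)$ and $\sigma=\sqrt{K\bar p}$. For constants $\Lambda$ and $\gamma$, define
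\begin{gather*}
\omega(z)=\sigma^{-1}e^{-|z-\sigma^2|/(\Lambda\sigma)},\qquad
\cZ=\{z\in\mathbb Z: z\ge\lfloor\gamma\sigma^2\rfloor,\ |z-\sigma^2|\le\sigma K^{1/20}\},\\
\cE(w)=\inf\Big\{\sum_{z\in\cZ}\omega(z)e_G(z):\ G\text{ integer-valued},\ \|G\|\le w\Big\}.
\end{gather*}
Because of the infimum, we will never need to know the exact distribution of the noise.

\begin{lemma}\label{lem:scales}
There are absolute constants $\Lambda\ge1$ and $\gamma\in(0,\frac12]$, and a constant power of two $w_0<1$, such that
\[
\sum_{w\in\mathcal S}w^2\cE(w)\gtrsim J,
\]
where $\mathcal S$ is the set of powers of two in $[w_0,\sigma]$.
\end{lemma}

\begin{pf}
Choose any independent integer variables $G_w$ with $\|G_w\|\le w$, one for each $w\in\mathcal S$.

\emph{Step 1: the chain rule.} Let $S$ be the sum of the $G_w$ with $w\ge1$, so that $\|S\|\le2\sigma$. Let $Z_0=\lfloor\sigma^2\rfloor+\Gamma_{c_0\sigma}$ be independent of them. By~\eqref{eq:env}, for a large constant $c_0$,
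\[
\Pr[Z_0+S=z]\ge\Pr[Z_0=z]\,\E e^{-|S|/(c_0\sigma)}\gtrsim\Pr[\Bin(K,p)=z].
\]
Let $Y\sim W_{Z_0+S}$. By~\eqref{eq:dom} and the chain rule,
\[
J\lesssim I(Z_0;Y)+\sum_{w\ge1}I\big(G_w;Y\mid Z_0,(G_{w'})_{w'>w}\big).
\]
Apply Lemma~\ref{lem:lsi} to each term. In the term for $w$, the family $V$ is a shift of $W$ smoothed by $\sum_{1\le w'<w}G_{w'}$. By~\eqref{eq:conv}, this term is $\lesssim w^2\E\,e_{G_{w/2}}(U)$ if $w\ge2$, and $\lesssim\E\,a_U$ if $w=1$. Likewise $I(Z_0;Y)\lesssim\sigma^2\E\,e_{G_w}(U)$ for the largest $w\in\mathcal S$.

In each case $U$ has the form $\lfloor\sigma^2\rfloor+\Gamma_{s}+U'$, where $s$ has order $\sigma$ and $U'$ is independent with $\|U'\|\lesssim\sigma$. For a large constant $\Lambda$ we therefore have $\Pr[U=z]\lesssim\omega(z)\,\E e^{|U'|/(\Lambda\sigma)}\lesssim\omega(z)$. This proves
\begin{equation}\label{eq:step1}
J\lesssim\sum_z\omega(z)a_z+\sum_{w\ge1}w^2\sum_z\omega(z)e_{G_w}(z).
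\end{equation}
The special choice $G_w=0$ gives
\begin{equation}\label{eq:step1b}
J\lesssim\sigma^2\sum_z\omega(z)a_z .
\end{equation}

\emph{Step 2: the finest scale.} Let $G=G_{w_0}$ and $d_z=H^2(W_z,W_z^G)$. Then
\[
a_z\le3\big(e_G(z)+d_z+d_{z+1}\big),\qquad d_z\le\E\Big[|G|\sum_{|x|\le|G|}a_{z+x}\Big].
\]
We have $a_z=0$ for $z<0$, and $\omega(z)\le e^{|x|}\omega(z+x)$. Summing over $z\ge0$ gives
\[
\sum_z\omega(z)a_z\le3\sum_{z\ge0}\omega(z)e_G(z)+c\,\E[G^2e^{|G|}]\sum_z\omega(z)a_z .
\]
Since $\Pr[|G|=m]\le2e^{-m/w_0}$, a small constant $w_0$ makes the last coefficient at most $\frac12$. Hence
\begin{equation}\label{eq:step2}
\sum_z\omega(z)a_z\le6\sum_{z\ge0}\omega(z)e_{G_{w_0}}(z).
\end{equation}

\emph{Step 3: restriction to $\cZ$.} By~\eqref{eq:step1} and~\eqref{eq:step2}, $J\lesssim\sum_{w\in\mathcal S}w^2\sum_{z}\omega(z)e_{G_w}(z)$. Lemma~\ref{lem:local} gives $a_z\lesssim\sqrt{z+1}\,C$ for $z\ge0$. So by~\eqref{eq:conv}, $e_{G_w}(z)\lesssim\sqrt K\,C$ for all $z$, and $e_{G_w}(z)\lesssim\sigma C$ for $z<\sigma^2/2$.

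The terms with $|z-\sigma^2|>\sigma K^{1/20}$ thus contribute $o(C)$, and those with $z<\sigma^2/2$ contribute $O(\sigma^3e^{-\sigma/(2\Lambda)}C)$. As $C\le2J$, both groups can be dropped once $\sigma$ is at least some constant $\sigma_0\ge2$. Put $\gamma=\sigma_0^{-2}$. If $\sigma<\sigma_0$, then $\lfloor\gamma\sigma^2\rfloor=0$. In that case use~\eqref{eq:step1b} and~\eqref{eq:step2}, and drop only the first group.
\end{pf}

\section{FINDING THE DEFECTIVE BUCKETS}
\label{sec:buckets}

We now prove Theorem~\ref{thm:buckets}, calling the $K^4$ objects buckets. The buckets are decoded class by class. In each batch of tests, only some classes vary and the rest of the pool is frozen. As classes are decoded, the noise in a batch shrinks, so the same tests are used at many of the scales in Lemma~\ref{lem:scales}.

\subsection{The scheme}

Let $\delta$ be a small constant and $A$ a large constant, chosen in this order. Put
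\[
D=\lceil K^{1/20}\rceil,\quad\kappa=\frac KD,\quad R=\lceil K^{7/10}\rceil,\quad n=\Big\lceil\frac{AK\ln K}{RI_0}\Big\rceil .
\]
Let $\mathcal Q$ be the set of numbers $q=\bar pD^{-b}$, for integers $b\ge0$, with $Kq\ge w_0^2$. Then $|\mathcal Q|\le22$.

\begin{mdframed}
\noindent\textbf{Constructing the tests.} Give each bucket a uniformly random class in $\{1,\dots,D\}$. Build $R$ independent batches of $2n$ tests as follows.
\begin{itemize}
\item Draw $q\in\mathcal Q$ and $s\in\{1,\dots,2D\}$ uniformly. Put $\rho_0=(\bar p-\delta q)/(1-\delta)$, and draw $\rho\in[0,1]$ with density proportional to $1/(\sigma^2+K^2(\rho-\rho_0)^2)$.
\item \emph{Reserve} each bucket with probability $\delta$. Reserved buckets of class at most $s$ are \emph{active}.
\item Put each inactive bucket either in all tests of the batch or in none. The inclusion probability is $q$ if it is reserved, and $\rho$ otherwise.
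\item For each test $t$ and class $\ell$, draw a bias $P_{\ell,t}\sim\Bet(\kappa q,\kappa(1-q))$. Include each active bucket $j$ of class $\ell$ with probability $P_{\ell,t}$, and let $X_{j,t}$ indicate this.
\end{itemize}
\noindent\textbf{Finding the defectives.} For $\ell=1,\dots,D$, use the batches with $s\ge\ell$ as follows.
\begin{itemize}
\item Put $v=(s-\ell+1)\kappa q$ and $\beta=1+\lfloor\sqrt v/8\rfloor$. Let $O_t$ be the number of active defectives of classes below $\ell$ in test $t$, and let $\bar O$ be its known mean.
\item The \emph{bin} of $t$ is $\lfloor O_t/\beta\rfloor$, except that all bins disjoint from $[\bar O-D\beta,\bar O+D\beta]$ are merged into one. The \emph{cell} $\xi_t$ is the pair of bin and outcome.
\item In each batch, let $\bar P(\xi)$ be the average of $P_{\ell,t}$ over those of the first $n$ tests that lie in cell $\xi$, or $q$ if there are none. Put $\hat h(\xi)=1-q/\max(\bar P(\xi),q/2)$.
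\item Declare a bucket $j$ of class $\ell$ defective if
\[
S_j=\sum_t\ln\Big(1+\tfrac1{12}(X_{j,t}-P_{\ell,t})\,\hat h(\xi_t)\Big)\ge6\ln K,
\]
where $t$ runs over the last $n$ tests of the batches in which $j$ is active.
\end{itemize}
\end{mdframed}

Since $I_0\le\ln(K+1)$, the number of tests is $2Rn=O(K\ln K/I_0)$. The running time is as claimed. In the analysis we compute $O_t$ from the true defectives. If this idealized decoder makes no error, the real one coincides with it, by induction on $\ell$.

The \emph{frame} of a batch consists of the choices in the first three steps of its construction. A batch is \emph{regular} if every class has between $\delta\kappa/2$ and $2\delta\kappa$ reserved defectives. By Chernoff bounds, with probability $1-O(K^{-2})$ every class has $(1\pm0.1)\kappa$ defectives and every batch is regular. We fix classes with the first property. The frames are then independent and identically distributed.

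We will need one bound on Beta variables. Let $P\sim\Bet(a,b)$, and let $\Theta$ be an independent Gamma variable of shape $a+b$. Then $P\Theta$ is Gamma of shape $a$, so Jensen's inequality gives
\begin{equation}\label{eq:beta}
\E e^{x(a+b)P}\le(1-x)^{-a}\qquad(x<1).
\end{equation}

\subsection{The ideal score function}

Fix a regular frame and an active defective $j$ of class $\ell$, and drop the indices on $X$ and $P$. Let $k$ be the number of active defectives in this class, and put $\vartheta=\kappa/k\in[1,2/\delta]$. Write $\E[\,\cdot\,;\xi]$ for the expectation restricted to cell $\xi$, and define
\[
u(\xi)=\E[P;\xi],\qquad h(\xi)=1-q/\E[P\mid\xi].
\]
For $x\in\{0,1\}$, let $\nu_x$ be the distribution of the cell when $X$ is set to $x$ and the rest of class $\ell$ is drawn with bias $\Bet(\kappa q+1,\kappa(1-q)+1)$.

\begin{lemma}\label{lem:ideal}
We have $\E[P\mid\xi]\ge q/2$, and hence $|h|\le1$. Moreover,
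\[
\E[X-P;\xi]=\vartheta\,u(\xi)h(\xi),\qquad\sum_\xi u(\xi)h(\xi)^2\gtrsim q\,H^2(\nu_0,\nu_1).
\]
\end{lemma}

\begin{pf}
Let $Z$ count the active defectives of class $\ell$ in the test. Given $Z$, the cell is independent of $(X,P)$, and
\[
\E[X\mid Z]=\frac Zk,\qquad\E[P\mid Z]=\frac{\kappa q+Z}{\kappa+k}\ge\frac q2 .
\]
Hence $\E[X-P\mid Z]=\vartheta\,\E[P-q\mid Z]$. This proves the first assertion and the identity.

Put $q'=\E P(1-P)\ge q/4$. Weighting the distribution of $P$ by $P(1-P)$ gives the bias used for $\nu_x$. Conditioning on $P$ and $X$ therefore gives
\[
\E[X-P;\xi]=q'\big(\nu_1(\xi)-\nu_0(\xi)\big),\qquad u(\xi)=q'\nu_0(\xi)+\E\big[P^2\Pr(\xi\mid Z^-,X=1)\big],
\]
where $Z^-=Z-X$. Given $Z^-$, the bias is $\Bet(a,b)$ with $a=\kappa q+Z^-$ and $b\ge\kappa/2$. So
\[
\frac{\E[P^2\mid Z^-]}{\E[P(1-P)\mid Z^-]}=\frac{a+1}{b}\le3,
\]
and $u\le3q'(\nu_0+\nu_1)$. It follows that
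\[
\vartheta^2\sum_\xi uh^2=\sum_\xi\frac{q'^2(\nu_1-\nu_0)^2}{u}\ge\frac{q'}3\sum_\xi\frac{(\nu_1-\nu_0)^2}{\nu_0+\nu_1}\ge\frac{q'}3H^2(\nu_0,\nu_1).
\]
\end{pf}

Thus $h$ correlates with each unknown defective, although it is defined by the bias and the cell, both of which the decoder sees.

\subsection{Every defective meets every scale}

\begin{lemma}\label{lem:cover}
Fix a defective $j$. With probability $1-O(K^{-3})$ over the frames, $\sum qH^2(\nu_0,\nu_1)\gtrsim RJ/K$, where the sum is over the regular batches in which $j$ is active.
\end{lemma}

\begin{pf}
Let $\ell$ be the class of $j$, and fix $w\in\mathcal S$ with $\cE(w)>0$. Let $q_w$ be the least $q\in\mathcal Q$ with $Kq\ge w^2$, so that $\kappa q_w<w^2\le Kq_w$. Call a batch a \emph{$w$-batch} if $q=q_w$, $w^2/4<v\le w^2$, and $j$ is reserved. These events are disjoint for different $w$. At least $w^2/(2\kappa q_w)$ values of $s$ qualify, so
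\begin{equation}\label{eq:wbatch}
\Pr[\text{$w$-batch}]\gtrsim\frac{w^2}{Kq_w}\ge\frac1D .
\end{equation}

Condition on such $q$ and $s$, and on $j$ being reserved. Under $\nu_x$, the number of defectives in the test is $r+F+O+Z'+x$. Here $r$ counts unreserved defectives, $F$ counts reserved inactive ones, and $Z'$ counts active ones of class at least $\ell$ other than $j$. Let $\bar Z$ be the mean of $Z'$ given the frame. For an unmerged bin $i$, put
\[
b_i=F+\beta i+\lfloor\bar Z\rfloor,\qquad G_i=(O-\beta i)+(Z'-\lfloor\bar Z\rfloor),
\]
where $O$ is conditioned to lie in bin $i$. If $\pi_i$ is the probability of this bin, then
\begin{equation}\label{eq:bins}
H^2(\nu_0,\nu_1)\ge\sum_i\pi_i\,e_{G_i}(r+b_i).
\end{equation}

\emph{Step 1: in a regular batch, $\|G_i\|\le w$.} We have $\bar Z\le2\delta(v+1)\le2\delta(1+w_0^{-2})w^2$. The variable $Z'$ is a sum of independent terms $\Bin(k',P)$ with $P\sim\Bet(a,b)$ and $k'\le2\delta(a+b)$. By~\eqref{eq:beta}, each term has moment generating function at most
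\[
\E e^{k'P(e^x-1)}\le\Big(1-\frac{k'(e^x-1)}{a+b}\Big)^{-a}.
\]
For $|x|\le8/w_0$ and small $\delta$, this gives $\ln\E e^{x(Z'-\bar Z)}\le cx^2\bar Z$, where $c$ depends only on $w_0$. At $x=\pm8/w$ this is at most $\ln2$ for small $\delta$. Hence $\E e^{8|Z'-\bar Z|/w}\le4$, and $\|Z'-\bar Z\|\le w/4$. Also $0\le O-\beta i\le w/8$ and $\bar Z-\lfloor\bar Z\rfloor\le\sqrt{\bar Z}\le w/8$. The triangle inequality gives the claim.

\emph{Step 2: the shifts $b_i$.} Let $K'$ be the number of unreserved defectives. Call a bin \emph{good} if it is unmerged and
\[
b_i\le\gamma\sigma^2,\qquad|b_i+K'\rho_0-\sigma^2|\le c_1\sigma,
\]
for a large constant $c_1$. We bound the probability, over the reserved set, $F$ and $O$, that the bin of $O$ is not good.
\begin{itemize}
\item Given the frame, $O$ has variance $O(Kq)=O(Dv)=O(D\beta^2)$. So its bin is merged with probability $O(1/D)$.
\item We have $\E(F+O)\le\delta\sigma^2$, and $\bar Z\le4\delta\sigma^2$ in a regular batch. By Markov's inequality, the batch is regular and the first bound fails with probability at most $\delta/(\gamma-4\delta)$.
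\item Let $k^+$ be the number of active defectives of class at least $\ell$. Then $b_i+K'\rho_0$ differs by $O(\sigma)$ from $F+O+qk^++K'\rho_0$. Given the reserved set, the latter has variance $O(\sigma^2)$ and mean $q(K-K')+K'\rho_0$. By the choice of $\rho_0$, this mean has expectation $\sigma^2+O(1)$ and variance $O(\sigma^2)$. Chebyshev's inequality now controls the second bound.
\end{itemize}
So the batch is regular and the bin is good with probability at least $\frac9{10}$. Therefore, with probability at least $\frac45$, the reserved set and $F$ are such that the batch is regular and the good bins have total probability at least $\frac12$. Fix such a reserved set and such an $F$. This determines all $\pi_i$, $b_i$ and $G_i$, and gives $K'\ge0.9K$.

\emph{Step 3: the distribution of $r$.} The density $f$ of $\rho$ satisfies $f(\rho)\gtrsim K\sigma/(\sigma^2+K^2(\rho-\rho_0)^2)$. For $0\le m\le K'$ we have $\Pr[r=m]=\E f(\rho')/(K'+1)$, where $\rho'\sim\Bet(m+1,K'-m+1)$. Also
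\[
K^2\E(\rho'-\rho_0)^2\lesssim(m-K'\rho_0)^2+m+1\lesssim(m-K'\rho_0)^2+\sigma^2 .
\]
By Jensen's inequality, $\Pr[r=m]\gtrsim\sigma/(\sigma^2+(m-K'\rho_0)^2)$. For a good bin $i$ and $z\in\cZ$ we have $0\le z-b_i\le K'$, and so
\[
\Pr[r+b_i=z]\gtrsim\frac{\sigma}{\sigma^2+(z-\sigma^2)^2}\gtrsim\max\{\omega(z),K^{-3/5}\}.
\]

\emph{Step 4: concentration.} Put $M=K^{3/5}\cE(w)$. For a good bin, $\E\min\{e_{G_i}(r+b_i),M\}\gtrsim\cE(w)$. Indeed, if $e_{G_i}(z)\ge M$ for some $z\in\cZ$, this one value of $z$ suffices. Otherwise the truncation has no effect on $\cZ$, and we use Step~1 and the definition of $\cE(w)$.

For each batch, let $\Psi=\min\{H^2(\nu_0,\nu_1)/M,1\}$ if it is a regular $w$-batch, and $\Psi=0$ otherwise. These $R$ variables are independent and lie in $[0,1]$. By~\eqref{eq:wbatch} and~\eqref{eq:bins},
\[
\E\Psi\gtrsim K^{-3/5}\frac{w^2}{Kq_w}\gtrsim K^{-13/20}.
\]
By the Chernoff bound, their sum is at least half its mean, except with probability $\exp(-cK^{1/20})$. In that case the regular $w$-batches contribute $\gtrsim Rw^2\cE(w)/K$ to the sum in the lemma. Sum over $w$ and apply Lemma~\ref{lem:scales}.
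\end{pf}

\subsection{Learning the score function}

\begin{lemma}\label{lem:learn}
Fix regular frames. With probability $1-O(K^{-2})$ over the first halves of the batches, for every class $\ell$,
\[
n\sum_{\text{batches with }s\ge\ell}\ \sum_\xi u(\hat h-h)^2\le1+\frac{nRJ}{K^2}.
\]
\end{lemma}

\begin{pf}
Each batch has $O(D|\cY|)=O(D^2)$ cells. A cell with $\Pr(\xi)<CK^{-10}$ has $u(\hat h-h)^2\le4CK^{-10}$. All such cells together are covered by the second term.

Consider any other cell. By Lemma~\ref{lem:local}, $H^2(W_z,W_{z'})\le K\sum_xa_x\lesssim K^2C$ for all $z,z'$. Hence $W_z(y)\le2W_{z'}(y)+O(K^2C)$. The bin is independent of $P$, so
\[
\Pr(\xi\mid P)\le2\Pr(\xi)+O(K^2C)\le K^{13}\Pr(\xi).
\]
Put $\lambda=\kappa q\ge w_0^2/D$. By~\eqref{eq:beta}, $\|\kappa(P-q)\|\lesssim1+\sqrt\lambda$. Conditioning on $\xi$ multiplies the density of $P$ by at most $K^{13}$. By Jensen's inequality, it multiplies the width by at most $O(\ln K)$.

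Let $n_\xi$ be the number of the first $n$ tests in the cell. By the Bernstein and Chernoff inequalities, with probability $1-O(K^{-10})$,
\[
\kappa^2\big(\bar P(\xi)-\E[P\mid\xi]\big)^2\lesssim\frac{(1+\lambda)\ln^4K}{n_\xi+1},\qquad n\Pr(\xi)\lesssim(n_\xi+1)\ln K.
\]
Since $\E[P\mid\xi]\ge q/2$, we have $|\hat h-h|\le2|\bar P-\E[P\mid\xi]|/\E[P\mid\xi]$. Therefore
\[
n\,u(\hat h-h)^2\le\frac{8n\Pr(\xi)}q\big(\bar P-\E[P\mid\xi]\big)^2\lesssim\frac{(1+\lambda)\ln^5K}{\kappa\lambda}\lesssim\frac{D^2\ln^5K}K .
\]
The sum over cells and batches is $O(RD^4\ln^5K/K)=O(K^{-1/10}\ln^5K)\le1$. A union bound over cells, batches and classes finishes the proof.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:buckets}]
Let $j$ be non-defective. Given the frames, the biases and all cells, the $X_{j,t}$ are independent with means $P_{\ell,t}$. So $\E e^{S_j}=1$ and $\Pr[S_j\ge6\ln K]\le K^{-6}$. There are at most $K^4$ such buckets.

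Let $j$ be defective. Fix frames and first halves for which the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:learn} hold. For one of the remaining tests, put $x=(X-P)\hat h(\xi)\in[-1,1]$. Since $(X-P)^2\le X+P$, Lemma~\ref{lem:ideal} gives
\[
\E x=\vartheta\sum_\xi uh\hat h,\qquad\E x^2\le(\vartheta+2)\sum_\xi u\hat h^2\le3\vartheta\sum_\xi u\hat h^2 .
\]
Using $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$, we get
\[
\E\frac1{1+x/12}\le1-\frac\vartheta{24}\sum_\xi u\big(2h\hat h-\hat h^2\big)=1-\frac\vartheta{24}\sum_\xi u\big(h^2-(\hat h-h)^2\big).
\]
The tests are independent. By Lemmas~\ref{lem:ideal}--\ref{lem:learn}, $\E e^{-S_j}\lesssim\exp(-c\,nRJ/K)\le K^{-cA}$, where $c$ does not depend on $A$. For large $A$, Markov's inequality gives $\Pr[S_j<6\ln K]\le K^{-3}$. Take a union bound over the $K$ defectives.
\end{pf}

\section{READING THE NAMES OF THE DEFECTIVES}
\label{sec:names}

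We now prove Theorem~\ref{thm:names}. Let $X_1,\dots,X_K$ be independent bits of mean $p$, and let $Y\sim W_{X_1+\dots+X_K}$. The information about one defective, when $d$ others are still unknown, is
\[
\iota_d=I(X_1;Y\mid X_{d+2},\dots,X_K),\qquad0\le d<K.
\]
By independence, $\iota_d$ is non-increasing. By symmetry and the chain rule, $\sum_d\iota_d=J$. We cut the names into blocks and arrange that each block is decoded from tests with all values of $d$, in nearly equal proportions. Each block then receives the average of the $\iota_d$, whatever the model is.

\subsection{The scheme}

Let $A$ be a new large constant, and put
\[
\alpha=\frac\eps{10},\quad\zeta=K^{-1/4},\quad B=\Big\lceil\frac A{\eps^2}\ln(K\ln N)\Big\rceil,\quad L=\Big\lceil\frac{\log_2N}B\Big\rceil .
\]
Write the name of each item as $L$ blocks of $B$ bits, numbered $0,\dots,L-1$. Blocks with any other number are defined to be zero. For a model $V$, write $V^{(d)}_z=\E V_{z+\Bin(d,p)}$.

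\begin{mdframed}
\noindent\textbf{Constructing the tests.}
\begin{itemize}
\item Make $n_0=\lceil AK\ln K/(\eps^2I_0)\rceil$ \emph{pilot} tests, each containing each bucket with probability $p$.
\item Give each bucket $j$ a uniform offset $\phi_j\in[0,1)$. Its block $\ell$ \emph{starts} at time $\phi_j+\ell$.
\item Make $T'=\lceil(1+\eps)(L+2)KB\ln2/I_0\rceil$ \emph{main} tests. Test $t$ has a uniform time $\tau_t\in[-1,L+1]$. For each bucket $j$, draw an exponential variable $E_{j,t}$ of mean $1$, and bits $X_{j,t}(m)$ of mean $p$ for all $m\in\{0,1\}^B$.
\item In test $t$, bucket $j$ \emph{reads} block $\lfloor\tau_t+\zeta E_{j,t}-\phi_j\rfloor$. An item of this bucket is included if $X_{j,t}(m)=1$, where $m$ is the value of that block of its name.
\end{itemize}
\noindent\textbf{Finding the defectives.}
\begin{itemize}
\item Let $n_z$ pilots contain $z$ defectives, and let $n_{z,y}$ of these have outcome $y$. Put $\hat W_z(y)=(n_{z,y}+\ln K)/(n_z+2\ln K)$. If $W$ is known, put $\hat W=W$ instead.
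\item Decode blocks $0,\dots,L-1$ of the defective buckets in order of starting time. For a block of bucket $j$ starting at time $a$, use the tests in which $j$ reads it and $-1\le\tau_t-a\le1-\zeta$.
\item In such a test, let $d$ be the number of other defective buckets that read a block starting after $a$. Let $o$ be the known number of defectives contributed by those that read an earlier block. Choose the value $m$ that maximizes
\[
S(m)=\sum_t\ln\bigg(\alpha+(1-\alpha)\frac{\hat W^{(d)}_{o+X_{j,t}(m)}(y_t)}{\hat W^{(d+1)}_o(y_t)}\bigg).
\]
\end{itemize}
\end{mdframed}

All random choices are independent. Since $(L+2)B\ln2\le\ln N+3B$, the number of tests satisfies~\eqref{eq:T}. The decoding time is $T\cdot L\cdot2^B\cdot\mathrm{poly}(K)$, as claimed. As before, it suffices to analyze each block with the true values of the earlier blocks.

\subsection{Three estimates}

\begin{lemma}\label{lem:pilot}
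With probability $1-O(K^{-2})$ we have $\E\KL(W_Z\|\hat W_Z)\lesssim\eps^2J/A$, where the expectation is over $Z\sim\Bin(K,p)$.
\end{lemma}

\begin{pf}
Only the case of an unknown binary model needs proof. By Bernstein's inequality, with probability $1-O(K^{-2})$, all $z$ and $y$ satisfy
\[
(n_{z,y}-n_zW_z(y))^2\lesssim(n_{z,y}+\ln K)\ln K,\qquad n_0\Pr[Z=z]\lesssim n_z+\ln K.
\]
The first bound gives
\[
\KL(W_z\|\hat W_z)\le\sum_y\frac{(W_z(y)-\hat W_z(y))^2}{\hat W_z(y)}\lesssim\frac{\ln K}{n_z+\ln K}.
\]
By the second, the expectation is $\lesssim K\ln K/n_0\le\eps^2J/A$.
\end{pf}

Fix the offsets and a block. Define $m_d$ so that a main test is used for this block, with the value $d$, with probability $m_d/(K(L+2))$.

\begin{lemma}\label{lem:schedule}
With probability $1-O(K^{-2})$ over the offsets, every block satisfies $m_d\lesssim1$ for all $d$, and $\sum_dm_d\iota_d\ge(1-\alpha)J$.
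\end{lemma}

\begin{pf}
Consider a block of bucket $j$, and measure time from its start. For each other defective bucket $i$, put $x_i=(\phi_i-\phi_j)\bmod1$. These $K-1$ numbers are independent and uniform. Call $x$ \emph{typical} if its empirical distribution function is within $\eta=K^{-1/2}\ln K$ of the uniform one. By the Dvoretzky--Kiefer--Wolfowitz inequality, this fails with probability $O(K^{-10})$. We assume that $x$ is typical for every $j$.

At time $\tau$, bucket $j$ reads the block with probability $g(\tau)=\Pr[0\le\tau+\zeta E<1]$. The value of $d$ is independent of this event and equals $d_x(\tau)=\#\{i:x_i-\zeta E_i\le\tau\}$. So
\[
m_d=K\int_{-1}^{1-\zeta}g(\tau)\Pr[d_x(\tau)=d]\,d\tau .
\]
Note that $g$ is the density of $U-\zeta E$ for $U$ uniform on $[0,1]$. In particular $g(\tau)\le e^{\min(\tau,0)/\zeta}$, and $g(\tau)e^{-\tau/\zeta}$ is non-increasing.

\emph{Upper bound.} Let $f_i(\tau)=\zeta^{-1}e^{(\tau-x_i)/\zeta}1_{\tau\le x_i}$ be the density of $x_i-\zeta E_i$. For $\tau\le1-\zeta$, the interval of length $\zeta$ starting at $\max(\tau,0)$ contains at least $K\zeta/2$ of the $x_i$. Hence $Kg(\tau)\lesssim\sum_if_i(\tau)$.

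Let $d^{-i}(\tau)$ be the count with $i$ omitted. If $d_x(\tau)=d$, then $d^{-i}(\tau)\in\{d-1,d\}$. For each $e$, the quantity $\sum_i\int f_i(\tau)\Pr[d^{-i}(\tau)=e]\,d\tau$ is the probability that some $x_i-\zeta E_i$ has rank $e+1$, so it is at most $1$. Thus $m_d\lesssim1$.

\emph{Lower bound.} Put $\Phi(x)=\int_{\mathbb R}g(\tau)\,\E\,\iota_{d_x(\tau)}\,d\tau\le J$. Let $x'$ be a fresh uniform sample. Then $d_{x'}(\tau)\sim\Bin(K-1,G(\tau))$, where $G$ is the distribution function with density $g$. Since $\int_0^1\Pr[\Bin(K-1,G)=d]\,dG=1/K$, we have $\E\Phi(x')=J/K$.

If $x'$ is typical, the sorted versions of $x$ and $x'$ differ by at most $2\eta$ in each coordinate. Using the same exponential variables for both, we get $d_x(\tau)\le d_{x'}(\tau+2\eta)$. Since $\iota_d$ is non-increasing and $g(\tau+2\eta)\le e^{2\eta/\zeta}g(\tau)$, it follows that $\Phi(x')\le e^{2\eta/\zeta}\Phi(x)$. Averaging over $x'$ gives
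\[
K\Phi(x)\ge\big(1-O(K^{-1/4}\ln K)\big)J.
\]
Times $\tau<-1$ contribute at most $Ke^{-1/\zeta}J$ to $K\Phi(x)$. For $\tau>1-\zeta$ we have $d_x(\tau)\ge K/2$, and $\iota_d\le J/(d+1)$, so these times contribute at most $2\zeta J$. The total relative loss is less than $K^{-1/5}/10\le\alpha$.
\end{pf}

Given $d$, write $X=X_1$ and $O=X_{d+2}+\dots+X_K$, and define the likelihood ratio
\[
\cL=W^{(d)}_{O+X}(Y)\big/W^{(d+1)}_O(Y).
\]
Then $\E\ln\cL=\iota_d$. Put $V_d=\E\ln^2\cL$. Although $\cL$ can be as large as $1/p$, the next bound has no factor $\ln(1/p)$.

\begin{lemma}\label{lem:var}
$\sum_dV_d\lesssim C$.
\end{lemma}

\begin{pf}
Let $\E_0$ denote expectation when $X$ is drawn independently of $(O,Y)$. Then $V_d=\E_0\cL\ln^2\cL$ and $\iota_d=\E_0[\cL\ln\cL-\cL+1]$. For $\cL\le8$, the first integrand is at most a constant times the second. These values therefore contribute $O(J)$ to $\sum_dV_d$. If $X=0$, then $\cL\le1/(1-p)\le2$.

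It remains to treat $X=1$ and $\cL>8$. Let $U\sim\Bin(d+1,p)$ and $\mu=(d+1)p$. Fix $O=o$ and $Y=y$, and put $F=W_{o+U}(y)$ and $\bar F=\E F$. For $X=1$ we have $\cL=\E[FU/\mu]/\bar F$. The events $U\le2\mu$ and $F\le2\bar F$ each contribute at most $2$ to this ratio. So if $\cL>8$, the event $\mathcal B=\{U>2\mu,\ F>2\bar F\}$ contributes at least $\cL/2$. By Jensen's inequality for the probability weights $F/\bar F$,
\[
\bar F\cL\ln^2\cL\lesssim\bar F\cL^{3/2}\lesssim\E\big[F(U/\mu)^{3/2};\mathcal B\big]\lesssim\E\big[(\sqrt F-\sqrt{\bar F})^2(U/\mu)^{3/2};U>2\mu\big].
\]
Let $U'$ be an independent copy of $U$. Summing over $y$, and using convexity and Cauchy--Schwarz,
\[
\sum_y(\sqrt F-\sqrt{\bar F})^2\le\E_{U'}H^2(W_{o+U},W_{o+U'})\le\E_{U'}\Big[(U+U')\sum_{0\le x<U+U'}a_{o+x}\Big].
\]
We next average over $O$. Put $s=1+\sqrt{\E O}$. By~\eqref{eq:env} and Lemma~\ref{lem:local},
\[
\E\,a_{O+x}\lesssim\sum_{k\ge1}s^{-1}e^{-ck}\big(ks+\sqrt{\E O+x}\big)C\lesssim(1+\sqrt x)\,C.
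\]
When $U>2\mu$ we have $\E_{U'}(U+U')^{5/2}\lesssim U^{5/2}$. The remaining part of $V_d$ is therefore
\[
\lesssim p\,C\mu^{-3/2}\,\E[U^4;U>2\mu]\lesssim p\,C\mu^{-1/2}e^{-c\mu}.
\]
Here we used $\E U^4\lesssim\mu$ for $\mu\le1$, and the Chernoff bound for $\mu>1$. The sum over $d$ is at most a constant times $C\int_0^\infty\mu^{-1/2}e^{-c\mu}d\mu\lesssim C$.
\end{pf}

\subsection{The error probability}

\begin{pf}[Proof of Theorem~\ref{thm:names}]
Fix pilots and offsets for which the conclusions of Lemmas~\ref{lem:pilot} and~\ref{lem:schedule} hold, and fix a block. The main tests are then independent and identically distributed.

For a wrong value $m$, the bit $X_{j,t}(m)$ is independent of $(d,o,y_t)$. So $\E e^{S(m)}=1$, and some wrong value has $S(m)\ge(1+\alpha)B\ln2$ with probability at most $2^{-\alpha B}$.

Now consider the true value, and a test that is used with the value $d$. Let $\hat\cL$ be the analogue of $\cL$ for $\hat W$, and put $r=\hat\cL/\cL$ and $\delta_d=-\E\ln r$. Since $\E r\le\E_0\hat\cL=1$, we have
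\[
\delta_d\ge\E[r-1-\ln r]\ge0.
\]
Moreover $\delta_d=\Delta_d-\Delta_{d+1}$, where $\Delta_d=\E\KL(W^{(d)}_{Z}\|\hat W^{(d)}_{Z})$ for $Z\sim\Bin(K-d,p)$. By Lemma~\ref{lem:pilot}, $\sum_d\delta_d\le\Delta_0\lesssim\eps^2J/A$.

The score of the test is $s=\ln(\alpha+(1-\alpha)\hat\cL)\ge\ln\alpha$. By concavity, $\E s\ge(1-\alpha)(\iota_d-\delta_d)$. We also have
\[
|s|\le|\ln\max(\hat\cL,\alpha)|\le|\ln\cL|+|\ln\max(r,\alpha)|,\qquad\ln^2\max(r,\alpha)\lesssim(r-1-\ln r)\ln\tfrac1\alpha .
\]
Hence $\E s^2\lesssim V_d+\delta_d\ln(1/\alpha)$. For $0<\lambda\le\alpha$ we have $e^{-\lambda s}\le\alpha^{-\alpha}\le2$, so $e^{-\lambda s}\le1-\lambda s+\lambda^2s^2$. Therefore
\[
\E e^{-\lambda s}\le1-\lambda(1-\alpha)\iota_d+O(\lambda\delta_d+\lambda^2V_d).
\]

Let $n=T'/(K(L+2))$, so that $nJ\ge(1+10\alpha)B\ln2$. Take $\lambda$ to be a small constant multiple of $\alpha$, and $A$ large. By Lemmas~\ref{lem:schedule} and~\ref{lem:var}, and since $C\le2J$, the total score $S$ of the true value satisfies
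\[
\E e^{-\lambda S}\le\exp\Big(-\lambda nJ\big[(1-\alpha)^2-O(\eps^2/A)-O(\lambda)\big]\Big)\le e^{-\lambda nJ(1-4\alpha)}\le2^{-\lambda(1+2\alpha)B}.
\]
The last step uses $\alpha\le\frac1{10}$. Thus $\Pr[S\le(1+\alpha)B\ln2]\le2^{-\lambda\alpha B}$. For large $A$, both error probabilities are at most $(K\ln N)^{-4}$. A union bound over the $KL$ blocks finishes the proof.
\end{pf}

\section{SPECIFIC MODELS}
\label{sec:models}

Unless stated otherwise, $K\to\infty$ and $K=N^{o(1)}$ in this section.

\subsection{Threshold models}

The capacities of the classical, majority and Bernoulli gap models of~\cite{source} were computed in~\cite{capacities}, along with the best that decoders judging items separately can do on Bernoulli designs. Corollary~\ref{cor:main} attains the capacities efficiently.
\begin{itemize}
\item Classical model: $T\sim K\log_2N\approx1.44K\ln N$, against $2.08K\ln N$.
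\item Majority model: $T\sim K\log_2N$, against $\pi K\ln N$.
\item Bernoulli model with maximal gap: $T\sim K\ln N/\ln\frac54\approx4.48K\ln N$, against $8.33K\ln N$.
\end{itemize}
The figure $4K\ln N$ given in~\cite{source} for the last model rests on a Gaussian assumption that fails there~\cite{capacities}.

\subsection{Non-monotone models}

Suppose $K$ is even and a test is positive exactly when $z=K/2$. Then $C$ is the binary entropy of $\binom K{K/2}2^{-K}$, so $C\sim\ln K/\sqrt{2\pi K}$. We obtain the optimal $T\sim\sqrt{2\pi}\,K^{3/2}\ln N/\ln K$.

The following model defeats item-by-item scores. Let
\[
W_z(1)=\frac12+\frac{(-1)^z}4\binom Kz\Big/\binom K{\lfloor K/2\rfloor}.
\]
This oscillates with constant amplitude for $|z-K/2|\le\sqrt K$, so $C\gtrsim1$. Our scheme needs $O(K\ln N)$ tests, for all large $K\le N$.

In a Bernoulli design with bias $p$, a test is positive with probability
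\[
f(p)=\frac12+\frac{\mathsf P_K(1-2p)}{4\binom K{\lfloor K/2\rfloor}},\qquad\mathsf P_K(1-2p)=\sum_z\binom Kz^2(-p)^z(1-p)^{K-z},
\]
where $\mathsf P_K$ is the Legendre polynomial. Including rather than excluding a given defective changes this probability by $f'(p)/K$. Since $|\mathsf P_K'|\le K(K+1)/2$ on $[-1,1]$, the change is at most $2^{-K+o(K)}$. So $I(X_1;Y)\le4^{-K+o(K)}$ for every $p$. By Pinsker's inequality, a rule that sees only the biases, the outcomes and the tests of item $j$ needs $4^{K-o(K)}$ tests to tell with constant advantage whether $j$ is defective. This remains true if the bias varies between tests.

\subsection{Quantitative group testing}

Theorems~\ref{thm:buckets} and~\ref{thm:names} also cover the model in which the outcome is $z$ itself. Take $p=\frac12$. In the first part, keep only $z$ modulo $\lfloor K^{1/20}\rfloor$. This residue is asymptotically uniform, so $O(K)$ tests suffice. In the second part the model is known. The entropy of $\Bin(K,\frac12)$ is $I_0=\frac12\ln(\pi eK/2)+o(1)$, and $C\le\ln(K+1)\le2I_0$. Choosing $\eps$ as in Corollary~\ref{cor:main} gives
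\[
T\sim\frac{2K\ln N}{\ln K}
\]
with decoding time $N^{o(1)}$. A binomial variable has entropy at most $\frac12\ln K+O(1)$, so this is optimal by Lemma~\ref{lem:converse}. An efficient scheme within a constant factor of optimal was given for $K=N^\theta$ in~\cite{pooled}.

\section{CONCLUSION}
\label{sec:conc}

For $K\to\infty$ with $K=N^{o(1)}$, every binary model in which the outcome depends only on the number of defectives can be decoded efficiently at capacity. For $K\le N^\theta$, efficiency costs at most a constant factor. Scores from traitor tracing are enough to locate the defectives, provided they are learned from the data and used at every scale.

Two questions remain. For $K=N^\theta$, can all but $o(K)$ defectives be found efficiently from $(1+o(1))K\ln(N/K)/C$ tests in every model? Our analysis needs every earlier decision to be correct, and this is where the term $K\ln K/C$ comes from. Finally, pirates in traitor tracing need not treat their members symmetrically, and it would be interesting to know which asymmetric models can be decoded efficiently at capacity.

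\begin{thebibliography}{99}
\bibitem{source} T. Laarhoven, ``Efficient probabilistic group testing based on traitor tracing,'' \emph{Allerton Conf.}, 2013. arXiv:1307.2438.
\bibitem{capacities} T. Laarhoven, ``Asymptotics of fingerprinting and group testing: Tight bounds from channel capacities,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, 2015.
\bibitem{malyutov} M. B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol. 23, 1978.
\bibitem{atia} G. Atia and V. Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{survey} M. Aldridge, O. Johnson and J. Scarlett, ``Group testing: An information theory perspective,'' arXiv:1902.06002.
\bibitem{optimal} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, ``Optimal group testing,'' arXiv:1911.02287.
\bibitem{coupling} A. Coja-Oghlan et al., ``Noisy group testing via spatial coupling,'' 2024.
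\bibitem{threshold} A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. M\"uller, C. Riddlesden and O. Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127.
\bibitem{bmc} S. Bondorf, B. Chen, J. Scarlett, H. Yu and Y. Zhao, ``Sublinear-time non-adaptive group testing with $O(k\log n)$ tests via bit-mixing coding,'' arXiv:1904.10102.
\bibitem{gacha} V. Guruswami and H.-P. Wang, ``Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding,'' arXiv:2311.08283.
\bibitem{cjz} X. Cheng, S. Jaggi and Q. Zhou, ``Generalized group testing,'' arXiv:2102.10256.
\bibitem{blind} W. Huleihel, O. Elishco and M. M\'edard, ``Blind group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{tardos} G. Tardos, ``Optimal probabilistic fingerprint codes,'' \emph{STOC}, 2003.
\bibitem{oosterwijk} J.-J. Oosterwijk, B. \v{S}kori\'c and J. Doumen, ``A capacity-achieving simple decoder for bias-based traitor tracing schemes,'' Cryptology ePrint 2013/389.
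\bibitem{separate} J. Scarlett and V. Cevher, ``Near-optimal noisy group testing via separate decoding of items,'' arXiv:1710.08704.
\bibitem{chan} C. L. Chan, S. Cai, M. Bakshi, S. Jaggi and V. Saligrama, ``Stochastic threshold group testing,'' \emph{IEEE Inf. Theory Workshop}, 2013.
\bibitem{steinke} T. Steinke and J. Ullman, ``Tight lower bounds for differentially private selection,'' \emph{FOCS}, 2017.
\bibitem{furon} T. Furon and L. P\'erez-Freire, ``EM decoding of Tardos traitor tracing codes,'' \emph{ACM MM\&Sec}, 2009.
\bibitem{foschini} G. J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol. 1, 1996.
\bibitem{rimoldi} B. Rimoldi, ``Generalized time sharing: A low-complexity capacity-achieving multiple-access technique,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
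\bibitem{dsw} L. D\"umbgen, R. J. Samworth and J. A. Wellner, ``Bounding distributional errors via density ratios,'' arXiv:1905.03009.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{pooled} M. Hahn-Klimroth and N. M\"uller, ``Near optimal efficient decoding from pooled data,'' \emph{COLT}, 2022.
\end{thebibliography}

\end{document}
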